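\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}

\title{Inventory, Hidden Herds, and Surveillance in Automated Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}

\begin{abstract}
In Aldridge's model of an automated market, $\Theta(s^2/\beta^2)$ returns reveal whether feedback of size $\beta$, observed through news of scale $s$, is herding or arbitrage. We ask how many are needed when the pool also contains traders about whom the regulator knows only that their total inventory can move the log price by at most $B$. For all $\beta\le s$ and all $B$, the answer is of order
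\[
\frac{s^2(B+\beta)^2}{\beta^4}\,\exp\Big(\Theta\Big(\frac{B^4}{\beta s^2(s+B)}\Big)\Big).
\]
Identification is therefore always possible, but it takes exponentially long beyond $B\asymp(\beta s^3)^{1/4}$, which for weak feedback is a vanishing fraction of one period's noise. The cause is a ratchet: round trips with no net price impact can steer a sign-following herd, and the herd then unwinds the trader's position. Below the threshold we find the exact asymptotic minimax error. Traders who see news before they trade lower the threshold to $(\beta s)^{1/2}$, and a cap on order size raises it. We give matching bounds for these cases too. The upper bounds come from a risk measure of long-horizon returns.
\end{abstract}

\newpage
\setcounter{page}{1}

\section{Introduction}\label{sec:intro}

Aldridge~\cite{aldridge} studies an automated market maker whose return is news plus a feedback term $\pm\beta\sgn(r_{t-1})$. The plus sign describes herding and the minus sign arbitrage. The two markets have the same one-period return law and very different stress episodes, and counting how often consecutive returns agree in sign separates them at the optimal rate. The same paper then adds market makers who absorb herd flow for one period, and shows that they can withdraw abruptly. A regulator thus has reason to learn the sign of the underlying feedback while someone is still absorbing it.

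The detection theorem of~\cite{aldridge} assumes that no such intermediary is present. An intermediary with unlimited inventory could cancel the feedback forever. One whose inventory is worth $B$ in price impact seems much weaker. Cumulative herd flow moves like a random walk with steps $\beta$, so it should exhaust the inventory in about $(B/\beta)^2$ periods. We ask how long a bounded inventory can in fact hide the sign of feedback from every test, and we show that this reasoning can be wrong by an exponential factor.

\subsection{Our results}\label{sec:results}

Returns follow $r_t=\pm\beta\sgn(r_{t-1})+(y_t-y_{t-1})+\eta_t$, where $\eta_t$ is Gaussian news of scale $s$ and $y_t$ is an unobserved inventory, measured by its price impact. The inventory obeys a position limit $|y_t|\le B$ and an optional order cap $|y_t-y_{t-1}|\le\Gamma$. Otherwise it is arbitrary. A \emph{slow} trader chooses $y_t$ before seeing $\eta_t$, while a \emph{fast} trader may see the news first. Let $N(\delta)$ be the number of returns needed to identify the sign with error $\delta$ against every inventory policy.

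\paragraph{The cost of identification (Sections~\ref{sec:lower} and~\ref{sec:upper}).} Put $b=\min(B,\Gamma)$ and
\begin{equation}\label{eq:params}
\Pi=\frac{s^2(B+\beta)^2}{\beta^4},\qquad
\Lambda=\frac B\beta\,\chi\Big(\frac bs\Big),\qquad
\chi(x)=\begin{cases}x^3/(1+x)&\text{for slow traders,}\\ x(1+x)&\text{for fast traders.}\end{cases}
\end{equation}
Theorems~\ref{thm:lower} and~\ref{thm:upper} give universal constants $c,C>0$ such that
\begin{equation}\label{eq:main}
c\,\Pi\,e^{c\Lambda}\log\frac1\delta\;\le\;N(\delta)\;\le\;C\,\Pi\,e^{C\Lambda}\log\frac1\delta
\end{equation}
for all $0<\beta\le s$, $B\ge0$, $\Gamma\in[4\beta,\infty]$ and $\delta\le1/10$. The case $B=0$ is the rate of~\cite[Theorem~4.5]{aldridge}. Table~\ref{tab:regimes} lists the four regimes for slow traders. For fast traders, the lower bound uses only the current period's news, and the upper bound holds even if they know all future news.

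\begin{table}[h]
\centering
\begin{tabular}{@{}ll@{}}
\toprule
Position limit & Order of the number of returns needed\\
\midrule
$B\lesssim\beta$ & $s^2/\beta^2$\\
$\beta\lesssim B\lesssim(\beta s^3)^{1/4}$ & $s^2B^2/\beta^4$\\
$(\beta s^3)^{1/4}\lesssim B\lesssim s$ & $(s^2B^2/\beta^4)\exp\big(\Theta(B^4/(\beta s^3))\big)$\\
$s\lesssim B$ & $(s^2B^2/\beta^4)\exp\big(\Theta(B^3/(\beta s^2))\big)$\\
\bottomrule
\end{tabular}
\caption{Slow traders, no order cap, fixed error probability.}
\label{tab:regimes}
\end{table}

\paragraph{Noticing is easier than attributing (Section~\ref{sec:upper}).} A herding market can be told from a pure random walk with $\Theta(\Pi\log(1/\delta))$ returns, whatever the inventory does (Proposition~\ref{prop:notice}). The exponential factor arises only in deciding which sign the feedback has, when inventory may be present under either sign.

\paragraph{The exact error below the threshold (Section~\ref{sec:exact}).} For slow traders and $\beta\ll B\ll(\beta s^3)^{1/4}$, the minimax error from $n$ returns is asymptotically
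\[
\Phi\Big(-\frac{\pi\beta^2}{2Bs}\sqrt n\Big),
\]
where $\Phi$ is the standard normal distribution function (Theorem~\ref{thm:exact}). Without inventory the error is $\Phi(-\beta\sqrt n/s)$. Inventory thus acts as if it reduced the feedback from $\beta$ to $\pi\beta^2/(2B)$.

\paragraph{Techniques.} The proofs use three ideas. (i) A trader who absorbs all feedback flow holds a position proportional to the sum of past return signs. The round trip $(-a,2a,-a)$ has no net impact, but for small $a$ it gives that sum a drift of order $-(a/s)^3$. Aiming the drift toward zero keeps the position within its limit for an exponentially long time. (ii) No bounded inventory can resist a sufficiently strong run of one-sided news. An exponential moment of long-horizon returns concentrates on such runs, and the cost of waiting for them matches the lower bound. (iii) For the exact constant, the regulator evaluates a fictitious momentum portfolio whose holdings are nearly a martingale. Summation by parts limits what a bounded, predictable inventory can do to its gains.

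\subsection{Related work}\label{sec:related}

The model and the case $B=0$ are due to Aldridge~\cite{aldridge}. It is classical that transitory price components distort serial correlation~\cite{roll}, and multi-period variances are a standard diagnostic~\cite{lo}. Andersen et al.~\cite{andersen} treat endogenous pricing errors parametrically. Our transitory component is adversarial and has no assumed law. Zhou, Chen, and Wei~\cite{zhou} study manipulation cycles that learning agents adopt for profit, whereas our cycles serve concealment.

Robust testing goes back to Huber~\cite{huber65}. Brand\~ao et al.~\cite{brandao} let an adversary pick each observation's law adaptively from a convex set. Here the one-period sets can overlap, and the hypotheses are then separated only by a constraint on cumulative sums. Relative entropy is the usual measure of stealth in attacks on control systems~\cite{bai}, and Santi, Chen, and G\"und\"uz~\cite{santi} recently proved a square-root law for covert control of Markov decision processes. Those papers compare an attacked system with a known nominal one, as our Proposition~\ref{prop:notice} does. We know of no earlier bounds on $N(\delta)$ for $B>0$.

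Two ingredients of our lower bound have close precedents. Lifshits and Setterqvist~\cite{lifshits} show that the best Markovian pursuit staying within distance one of a Wiener process has a tangent drift and spends energy at rate $\pi^2/4$. The constant comes from the $\cos^2$ density, which minimizes Fisher information on an interval~\cite{huber74,bickel}. Lemma~\ref{lem:buffer} is a discrete, nonasymptotic version of their pursuit. What Theorem~\ref{thm:exact} adds is a test attaining this constant against all slow policies, including randomized ones and those that steer the walk being pursued. Second, it is well known in the physics of ratchets that a nonlinear response turns zero-mean asymmetric forcing into drift~\cite{chialvo,reimann}. Lemma~\ref{lem:ratchet} applies that effect to the herd's sign rule.

\paragraph{Organization.} Section~\ref{sec:model} sets up the model. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the two halves of~\eqref{eq:main}, Section~\ref{sec:exact} computes the exact error, and Section~\ref{sec:regulation} draws consequences for market rules.

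\section{A feedback model with inventory}\label{sec:model}

\paragraph{Prices.} As in~\cite{aldridge}, price impact is linear in net order flow, with coefficient $\lambda$. Let $y_t$ be $\lambda$ times the combined position of the inventory holders, whom we treat as one trader. Write $\Delta y_t=y_t-y_{t-1}$ and $D_t=\sgn(r_t)$, with $\sgn(0)=1$. For $t\ge1$,
\begin{equation}\label{eq:model}
r_t=m_t+\eta_t,\qquad m_t=\epsilon\beta D_{t-1}+\Delta y_t,
\end{equation}
where $\epsilon=+1$ in the herding market and $\epsilon=-1$ in the arbitrage market.

\begin{assumption}\label{ass:main}
The $\eta_t$ are i.i.d.\ $N(0,s^2)$, and $D_0$ is a uniform sign independent of them. The parameters satisfy $0<\beta\le s$, $B\ge0$ and $4\beta\le\Gamma\le\infty$, and the regulator knows them.
\end{assumption}

\begin{definition}[Policies]
A \emph{fast} policy is any process $(y_t)_{t\ge0}$, defined jointly with the news, with $|y_t|\le B$ and $|\Delta y_t|\le\Gamma$. Such a policy is \emph{slow} if there is a filtration $(\mathcal F_t)$ for which $D_0$ and $y_0$ are $\mathcal F_0$-measurable, $y_t$ is $\mathcal F_{t-1}$-measurable, and $\eta_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.
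\end{definition}

Both classes allow private randomization and knowledge of $\epsilon$.

\begin{definition}[Sample complexity]
Fix one of the two classes. A test $\hat\epsilon$ maps $(D_0,r_1,\dots,r_n)$ to $\{\pm1\}$. Set
\[
\err_n=\inf_{\hat\epsilon}\;\max_{\epsilon=\pm1}\;\sup_y\;\Prob(\hat\epsilon\ne\epsilon),
\qquad N(\delta)=\min\{n:\err_n\le\delta\}.
\]
\end{definition}

\paragraph{Conventions.} Assumption~\ref{ass:main} holds throughout. By scaling we take $s=1$ until Section~\ref{sec:regulation}. The letters $c,C$ denote positive universal constants that may change between occurrences. Let $\psi(m)=\E\sgn(m+\eta_1)=2\Phi(m)-1$ and $\mu=\sqrt{2/\pi}$. Since $\psi'(m)=\mu e^{-m^2/2}$,
\begin{equation}\label{eq:psi}
|\psi(m)-\mu m|\le\frac{\mu|m|^3}{6},\qquad 0<\psi'\le\mu,\qquad \psi'\ge\frac1{10}\ \text{ on }[-2,2].
\end{equation}
We also use Hoeffding's lemma~\cite{hoeffding}: if $X$ takes values in an interval of length $2L$, then $\E e^{kX}\le e^{k\E X+k^2L^2/2}$ for all real $k$.

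\begin{remark}[The sign-agreement test is easy to fool]
The riders and market makers of~\cite{aldridge} hold inventories proportional to $D_{t-1}$. Take $\Gamma=\infty$ and $y_t=-BD_{t-1}$ in the herding market. The sign persists with probability $\Phi(\beta-2B)$ just after a flip and $\Phi(\beta)$ otherwise. Consecutive signs therefore agree with long-run frequency $\Phi(\beta-2B)/[\Phi(\beta-2B)+\Phi(-\beta)]$. This is below $\frac12$ once $B>\beta$, and the test of~\cite{aldridge} then converges to the wrong answer.
\end{remark}

\section{Inventory can hide feedback}\label{sec:lower}

We build one policy for each market from two components. The component $x_t$ absorbs feedback flow, and the component $v_t$ is common to both markets.

A \emph{scheme} reads $D_0$ and real inputs $\zeta_1,\zeta_2,\dots$, and produces $x_t,v_t$ with
\[
x_0=v_0=0,\qquad |x_t|+|v_t|\le B,\qquad |\Delta x_t|+|\Delta v_t|\le\Gamma .
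\]
Here $x_t$ is a function of $(D_0,\zeta_1,\dots,\zeta_{t-1})$, and $v_t$ may also depend on $\zeta_t$. The scheme is \emph{slow} if $v_t$ does not depend on $\zeta_t$. Its returns are $r_t=\zeta_t+\Delta v_t$, with signs $D_t$. Its \emph{leak} is the unabsorbed flow $u_t$, and $V$ is the total squared leak:
\[
u_t=\beta D_{t-1}-\Delta x_t,\qquad V=\sum_{t=1}^nu_t^2 .
\]
Let $Q$ be the law under which the $\zeta_t$ are i.i.d.\ $N(0,1)$ and independent of $D_0$.

\begin{lemma}[Only the leak is informative]\label{lem:leak}
The following hold for fast traders and any scheme, and for slow traders and any slow scheme.
\begin{enumerate}[label=(\roman*)]
\item If $\err_n\le\delta$, then $\E_QV\ge\log\frac1{4\delta}$.
\item For every $\nu>0$, $\err_n\ge\Phi(-\sqrt\nu)-Q(V>\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In market $\epsilon$, feed the scheme $\zeta_t=\eta_t+\epsilon u_t$ and hold $y_t=v_t-\epsilon x_t$. This is well defined because $u_t$ depends only on earlier inputs, and it is a policy of the required class. By induction, \eqref{eq:model} gives $r_t=\zeta_t+\Delta v_t$. The data are therefore the same function of $(D_0,\zeta_1,\dots,\zeta_n)$ in both markets. The law $P_\epsilon$ of this vector satisfies
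\begin{equation}\label{eq:lr}
\frac{dP_\epsilon}{dQ}=e^{\epsilon M-V/2},\qquad M=\sum_{t=1}^nu_t\zeta_t .
\end{equation}
The two errors of a test sum to at least the integral of the smaller density, so
\[
2\,\err_n\ge\E_Qe^{-|M|-V/2}.
\]

(i) We have $\E_Q|M|\le(\E_QV)^{1/2}\le(1+\E_QV)/2$. Jensen's inequality gives $2\,\err_n\ge e^{-1/2-\E_QV}\ge\frac12e^{-\E_QV}$.

(ii) Put $\tilde u_t=u_t\mathbf 1[\sum_{j\le t}u_j^2\le\nu]$ for $t\le n$, and $\tilde u_{n+1}=(\nu-\sum_{t\le n}\tilde u_t^2)^{1/2}$. These coefficients are predictable. Let $\tilde M_t,\tilde V_t$ be the corresponding partial sums. For every real $k$, the process $e^{k\tilde M_t-k^2\tilde V_t/2}$ is a $Q$-martingale. Since $\tilde V_{n+1}=\nu$, it follows that $\tilde M_{n+1}\sim N(0,\nu)$. The minimum of the martingales with $k=\pm1$ is a supermartingale, so
\[
\E_Qe^{-|\tilde M_n|-\tilde V_n/2}\ge\E_Qe^{-|\tilde M_{n+1}|-\nu/2}=2\Phi(-\sqrt\nu).
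\]
The integrand on the left is at most one, and it equals $e^{-|M|-V/2}$ when $V\le\nu$.
\end{proof}

Our first device is a market maker who absorbs all feedback flow and releases it gradually, faster as the position limit approaches. For a capacity $H\ge\beta$, put
\[
\alpha=\frac{\pi\beta}{2(H+\beta)}\le\frac\pi4,\qquad\rho=\cos^2\alpha .
\]
The \emph{buffer} of capacity $H$ is defined by $\xi_0=0$ and
\[
\omega_t=\xi_{t-1}+\alpha D_{t-1},\qquad\xi_t=\arcsin(\rho\sin\omega_t),\qquad x_t=\beta\xi_t/\alpha .
\]

\begin{lemma}[The buffer]\label{lem:buffer}
The buffer satisfies $|x_t|\le H$ and $|\Delta x_t|\le3\beta$. If, given $D_0$, the signs $D_1,D_2,\dots$ are i.i.d.\ uniform, then $\E V\le Cn\alpha^2\beta^2$. If moreover $\alpha\to0$ and $n\alpha^2\to\infty$, then $V\le(1+o_{\Prob}(1))\,n\alpha^2\beta^2$.
\end{lemma}

\begin{proof}
We have $|\xi_t|\le\arcsin\rho<\pi/2-\alpha$. Hence $|x_t|\le H$ and $|\omega_t|<\pi/2$. The leak is $u_t=\beta(\omega_t-\xi_t)/\alpha$.

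Put $z_t=\sin\alpha\tan\omega_t$, so that $\cos^2\xi_t=(1+(1+\rho)z_t^2)\cos^2\omega_t$. Then
\[
|\omega_t-\xi_t|\le2\Big|\tan\frac{\omega_t-\xi_t}2\Big|
=\frac{2|\sin\omega_t-\sin\xi_t|}{\cos\omega_t+\cos\xi_t}
=\frac{2|z_t|\sin\alpha}{1+\sqrt{1+(1+\rho)z_t^2}} .
\]
The square of the last denominator is at least $4+(1+\rho)z_t^2\ge\rho(4+2z_t^2)$. Using $2w/(2+w)\le\log(1+w)$ for $w\ge0$, we obtain
\begin{equation}\label{eq:leakbound}
u_t^2\le\beta^2\,\frac{\tan^2\alpha}{\alpha^2}\,\min\{2,\log(1+z_t^2)\}.
\end{equation}
Since $\tan\alpha\le4\alpha/\pi$, this gives $|u_t|\le2\beta$ and $|\Delta x_t|\le3\beta$.

Next let $h_t=-2\log\cos\omega_t\ge0$ and $\ell=h_1=-\log\rho\le\tan^2\alpha$. The identity
\[
\cos(\xi_t+\alpha)\cos(\xi_t-\alpha)=\cos^2\xi_t-\sin^2\alpha=\rho\,(1+z_t^2)\cos^2\omega_t
\]
yields
\[
h_{t+1}=h_t+\ell-\log(1+z_t^2)+2D_t\artanh(\tan\alpha\tan\xi_t).
\]
The last term is a martingale difference. Let $J$ be its sum over $t\le n$, and let $A=\sum_{t\le n}\log(1+z_t^2)$. Then $A\le(n+1)\ell+J$, so $\E A\le(n+1)\ell$. With~\eqref{eq:leakbound}, this bounds $\E V$. Finally,
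\[
\tan^2\alpha\tan^2\xi_t=\frac{\rho z_t^2}{1+(1+\rho)z_t^2}\le\frac{z_t^2}{1+2z_t^2}\le\min\Big\{\frac12,\log(1+z_t^2)\Big\},
\]
so $\E J^2\le C\,\E A\le Cn\alpha^2$. Thus $J=o_{\Prob}(n\alpha^2)$ when $n\alpha^2\to\infty$, which proves the last claim.
\end{proof}

The buffer takes the signs as given. Our second device changes them. A \emph{cycle} is a rule for moving $v$ from $0$ back to $0$ in a fixed number of periods, using only the inputs of those periods.

\begin{lemma}[Round trips steer the herd]\label{lem:ratchet}
Let $b>0$. In each class there is a cycle of at most three periods, with $|v|\le b/4$ and $|\Delta v|\le b/2$, whose sum $X$ of return signs satisfies $\E_Qe^{\gamma X}\le1$ for some $\gamma\ge c\,\chi(b)$.
\end{lemma}

\begin{proof}
Let $a=b/4$.

\emph{Slow traders.} Use the increments $\Delta v=(-a,2a,-a)$. The three signs are independent, and $\E_QX=-d$ with $d=2\psi(a)-\psi(2a)$. Strict concavity of $\psi$ on $[0,\infty)$ gives $d>0$, and $d/a^3\to\mu$ as $a\to0$. Hence $d\ge ca^3$ for $a\le3$. In this range take $\gamma=2d/3$. Hoeffding's lemma gives $\E_Qe^{\gamma X}\le e^{-\gamma d+3\gamma^2/2}=1$.

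For $a>3$, take $\gamma=a^2/12$. We have $X\le-1$ unless the first or third sign is positive, which has probability at most $2\Phi(-a)\le e^{-a^2/2}$. Therefore
\[
\E_Qe^{\gamma X}\le e^{-\gamma}+e^{3\gamma-a^2/2}\le e^{-3/4}+e^{-9/4}<1 .
\]

\emph{Fast traders.} If $b\ge1$, the two versions of $\chi(b)$ are within a factor of four, and the slow cycle suffices. If $b<1$, use two periods. In the first, set $\Delta v=-a$ if the current input lies in $(0,a)$, and $\Delta v=0$ otherwise. In the second, return $v$ to zero. A trade occurs with probability $\psi(a)/2$. When it occurs, it changes the first sign from $+1$ to $-1$ and gives the second sign mean $\psi(a)$. Thus $\E_QX=-\psi(a)+\psi(a)^2/2\le-\psi(a)/2$. As $|X|\le2$, Hoeffding's lemma allows $\gamma=\psi(a)/4\ge cb$.
\end{proof}

Negating a cycle's inputs and outputs gives its \emph{mirror image}, whose sign sum has the law of $-X$.

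\begin{theorem}[Lower bound]\label{thm:lower}
For both classes and all $\delta\le1/10$, $N(\delta)\ge c\,\Pi\,e^{c\Lambda}\log(1/\delta)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:leak}(i), it suffices to find a scheme with $\E_QV\le Cn\Pi^{-1}e^{-c\Lambda}$ for all $n\ge1$.

First take $v=0$, with $x=0$ if $B<\beta$ and with the buffer of capacity $B$ otherwise. The signs are i.i.d.\ uniform under $Q$, so this slow scheme has
\begin{equation}\label{eq:poly}
\E_QV\le Cn/\Pi .
\end{equation}
Let $K=B/(8\beta)$. If $K<6$, then $\Lambda\le48\chi(48)$ and~\eqref{eq:poly} is enough. Assume from now on that $K\ge6$, and take the cycle and $\gamma$ from Lemma~\ref{lem:ratchet}.

\emph{The scheme.} Write $Z_t=x_t/\beta+D_t$. Two phases alternate, beginning with the first.
\begin{itemize}[leftmargin=1.2em]
\item \emph{Steering.} Set $\Delta x_t=\beta D_{t-1}$, so that $u_t=0$ and $Z_t=Z_{t-1}+D_t$. Run cycles back to back, choosing the cycle if $Z\ge0$ just before it begins and its mirror image otherwise. The phase ends, in an \emph{escape}, when a cycle finishes with $|Z|\ge3K$.
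\item \emph{Reset.} After an escape at time $t$, keep $v=0$ for $T=\lceil K^2\rceil$ periods. For $1\le j\le T$, set $x_{t+j}=(1-j/T)x_t+\tilde x_j$, where $\tilde x$ is a new buffer of capacity $K\beta$ fed with $D_t,D_{t+1},\dots$.
\end{itemize}
Every steering phase begins with $|Z|\le K+1\le2K$. During it, $|x|\le(3K+2)\beta\le B/2$, $|v|\le B/4$, and $|\Delta x|+|\Delta v|\le\beta+b/2\le\Gamma$. During a reset, $|x|\le B/2+B/8$ and $|\Delta x|\le4K\beta/T+3\beta\le\Gamma$. The limits are therefore respected.

\emph{Cost of a reset.} The leak during a reset is the new buffer's leak plus $x_t/T$. By Lemma~\ref{lem:buffer}, its conditional expected sum of squares is at most
\[
CT\beta^2/K^2+2(4K\beta)^2/T\le C\beta^2 .
\]

\emph{Number of resets.} Over a cycle that begins at $Z\ge0$, the conditional expected increase of $\cosh(\gamma Z)$ is
\[
\tfrac12e^{\gamma Z}\big(\E_Qe^{\gamma X}-1\big)+\tfrac12e^{-\gamma Z}\big(\E_Qe^{-\gamma X}-1\big).
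\]
The first bracket is nonpositive, so the second is nonnegative by Jensen's inequality. The expression is thus largest at $Z=0$, where it is at most $\cosh(3\gamma)-1$. The same bound holds for $Z<0$ by symmetry.

Sum the increases over the cycles whose first period is at most $n$. The sum has expectation at most $n(\cosh(3\gamma)-1)$, and it telescopes within each steering phase. Let $\mathcal E$ count the escapes among these cycles. Pairing each escape with the start of the next steering phase, and using $|Z_0|=1$, shows that the sum is at least
\[
1-\cosh\gamma+\mathcal E\big(\cosh(3\gamma K)-\cosh(2\gamma K)\big)\ge1-\cosh\gamma+\mathcal E\big(\cosh(\gamma K)-1\big).
\]
Consequently,
\[
\E_Q\mathcal E\le(n+1)\frac{\sinh^2(3\gamma/2)}{\sinh^2(\gamma K/2)}\le\frac{36(n+1)}{K^2}\,e^{-\gamma K/2}.
\]
The last step uses $\sinh(\gamma K/2)\ge e^{\gamma K/4}\sinh(\gamma K/4)\ge e^{\gamma K/4}\frac K6\sinh(3\gamma/2)$, which holds by convexity because $K\ge6$.

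Only resets leak, so $\E_QV\le Cn\beta^2K^{-2}e^{-\gamma K/2}$. Since $\beta^2/K^2\le C/\Pi$ and $\gamma K\ge c\Lambda$, this is the required bound.
\end{proof}

\section{Long-horizon risk can see it}\label{sec:upper}

Split the data into blocks of $T$ periods, and let $R$ be a block's total return. Our test compares an estimate of $\E e^{\theta R}$ with its random-walk value $e^{\theta^2T/2}$. Equivalently, it estimates the entropic risk $\theta^{-1}\log\E e^{\theta R}$ of a short position held for $T$ periods~\cite{follmer}. Blocks are combined by the usual median-of-means argument, which we record in the form we need.

\begin{lemma}[Combining blocks]\label{lem:blocks}
Let $Y_1,Y_2,\dots$ be observed, and fix $y_*\in\mathbb R$ and $\kappa,\sigma>0$. Suppose that under each law in either of two hypotheses there is a process $\tilde Y_j$, adapted to some filtration, with conditional variances at most $\sigma^2$. Suppose also that
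\begin{itemize}[leftmargin=1.2em]
\item under the first hypothesis, $Y_j\ge\tilde Y_j$ and $\tilde Y_j$ has conditional mean at least $y_*+\kappa$;
\item under the second, $Y_j\le\tilde Y_j$ and $\tilde Y_j$ has conditional mean at most $y_*$.
\end{itemize}
Then $C(1+\sigma^2/\kappa^2)\log(1/\delta)$ observations suffice for error $\delta\le1/10$.
\end{lemma}

\begin{proof}
Let each group of $\lceil16\sigma^2/\kappa^2\rceil$ consecutive observations vote by comparing its average with $y_*+\kappa/2$. A wrong vote requires the conditionally centered $\tilde Y_j$ of the group to have an average of absolute value at least $\kappa/2$. By Chebyshev's inequality, this has probability at most $1/4$ given the past. By the Azuma--Hoeffding inequality, it happens in at least half of $k$ groups with probability at most $e^{-k/8}$. Take the majority of $k=\lceil8\log(1/\delta)\rceil$ votes.
\end{proof}

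\begin{theorem}[Upper bound]\label{thm:upper}
For both classes and all $\delta\le1/10$, $N(\delta)\le C\,\Pi\,e^{C\Lambda}\log(1/\delta)$.
\end{theorem}

\begin{proof}
If $B<\beta$, raise $B$ to $\beta$. This enlarges the class of policies, multiplies $\Pi$ by at most four, and leaves $\Lambda\le2$. We may therefore assume $B\ge\beta$. Then $b\ge\beta$ and $|m_t|\le3b$. Choose
\[
\theta=\begin{cases}
10\max(b,1)&\text{if }b>\frac1{100}\quad\text{(case A)},\\
\max(\beta/B,\,100b)&\text{if }b\le\frac1{100}\text{ and traders are fast}\quad\text{(case B)},\\
\max(\beta/B,\,100b^3)&\text{if }b\le\frac1{100}\text{ and traders are slow}\quad\text{(case C)},
\end{cases}
\]
and
\[
T=\Big\lceil\frac{1000\,B}{\beta\min(\theta,1)}\Big\rceil,\qquad Y=e^{\theta R-\theta^2T/2}.
\]
Always $B\le\theta T$. In cases B and C, also $\theta\le1$ and $\beta\le1/100$.

Number the periods of a block $1,\dots,T$, and let $W=\sum_t\eta_t$. Expectations below are conditional on the past at the start of the block. We use the filtration of the news in cases A and B, and $(\mathcal F_t)$ in case C. Let $\Prob_\theta$ have density $e^{\theta W-\theta^2T/2}$. Under it, each $\eta_t$ in the block is conditionally $N(\theta,1)$. Summing~\eqref{eq:model} gives
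\begin{equation}\label{eq:sum}
\epsilon(R-W)=\beta\sum_{t=1}^TD_{t-1}+\epsilon(y_T-y_0)\ge\beta\sum_{t=1}^TD_t-4B .
\end{equation}
In each case we find a variable $\Xi$, measurable at the end of the block, such that
\begin{equation}\label{eq:xi}
\epsilon(R-W)\ge\Xi,\qquad\E_\theta e^{-\theta\Xi}\le e^{-\theta B},\qquad\E_{2\theta}e^{\pm2\theta\Xi}\le e^{C\theta^2T}.
\end{equation}

\emph{Cases A and B.} Let $\tilde D_t=\sgn(\eta_t-3b)$ and $\Xi=\beta\sum_t\tilde D_t-4B$. Since $\tilde D_t\le D_t$, the first condition follows from~\eqref{eq:sum}. Since $\beta\le\theta$, we have $|\Xi|\le5\theta T$, which gives the third. For the second, put $k=\theta\beta$ and note that the $\tilde D_t$ are i.i.d.\ under $\Prob_\theta$.

In case A, $p=\Prob_\theta(\tilde D_t=-1)\le e^{-(0.7\theta)^2/2}$. As $\theta\ge10$ and $k\le\theta$, we have $pe^{2k}\le1/4$. Hence
\[
\E_\theta e^{-k\tilde D_t}=e^{-k}\big(1+p(e^{2k}-1)\big)\le e^{-k}(1+2kpe^{2k})\le e^{-k/2}.
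\]
In case B, $\E_\theta\tilde D_t=\psi(\theta-3b)\ge\theta/20$ by~\eqref{eq:psi}. Hoeffding's lemma gives $\E_\theta e^{-k\tilde D_t}\le e^{-k\theta/20+k^2/2}\le e^{-k\theta/40}$. In both cases the choice of $T$ yields $\E_\theta e^{-\theta\Xi}\le e^{-25\theta B+4\theta B}$.

\emph{Case C.} Here $m_t$ is predictable, so $M=\sum_t(D_t-\psi(\theta+m_t))$ is a sum of $\Prob_\theta$-martingale differences, each conditionally confined to an interval of length two. By~\eqref{eq:psi},
\[
\psi(\theta+m_t)\ge\frac\theta{10}+\mu m_t-4b^3\ge\frac\theta{20}+\mu m_t .
\]
Thus $\sum_tD_t\ge M+\theta T/20+\mu(R-W)$. Substituting into~\eqref{eq:sum} and rearranging gives the first condition, with
\[
\Xi=\varrho\Big(\beta M+\frac{\beta\theta T}{20}-4B\Big),\qquad\varrho=\frac1{1-\epsilon\mu\beta}\in\Big[\frac12,2\Big].
\]
By Hoeffding's lemma and $\varrho\beta/2\le1/100$,
\[
\log\E_\theta e^{-\theta\Xi}\le\varrho\theta\Big(\frac{\varrho\beta^2\theta T}2-\frac{\beta\theta T}{20}+4B\Big)\le\varrho\theta\Big(4B-\frac{\beta\theta T}{25}\Big)\le-\theta B .
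\]
Under $\Prob_{2\theta}$, $M$ is a martingale sum of the same kind plus a term in $[0,\theta T]$, because $0<\psi'<1$. Hoeffding's lemma and $B\le\theta T$ give the third condition.

\emph{The test.} Let $\tilde Y=e^{\theta W-\theta^2T/2+\epsilon\theta\Xi}$, so that $\E\tilde Y=\E_\theta e^{\epsilon\theta\Xi}$. If $\epsilon=-1$, then~\eqref{eq:xi} gives $Y\le\tilde Y$ and $\E\tilde Y\le1$. If $\epsilon=+1$, then $Y\ge\tilde Y$ and
\[
\E\tilde Y\ge1/\E_\theta e^{-\theta\Xi}\ge1+\theta B .
\]
In both markets, $\E\tilde Y^2=e^{\theta^2T}\E_{2\theta}e^{2\epsilon\theta\Xi}\le e^{C\theta^2T}$. Apply Lemma~\ref{lem:blocks} with $\kappa=\theta B\le\theta^2T$ to get
\[
N(\delta)\le C\,\frac T{(\theta B)^2}\,e^{C\theta^2T}\log\frac1\delta .
\]
In case A, $T/(\theta B)^2\le C/(\beta B)\le C\Pi$ and $\theta^2T\le Cb^2B/\beta\le C\Lambda$. In cases B and C, $\theta\ge\beta/B$ gives $T/(\theta B)^2\le C/(\beta B\theta^3)\le C\Pi$, and $\theta^2T\le C\theta B/\beta\le C(1+\Lambda)$.
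\end{proof}

The two markets in Theorem~\ref{thm:lower} resemble each other, but they need not look efficient. The next result shows that no policy can make a herd look like a random walk for exponentially long.

\begin{proposition}[Noticing a herd takes polynomial time]\label{prop:notice}
Consider testing the random walk $r_t=\eta_t$ against the herding market with an arbitrary policy of either class. For $\delta\le1/10$, the number of returns needed for error $\delta$ is $\Theta(\Pi\log(1/\delta))$, with universal constants.
\end{proposition}

\begin{proof}
\emph{Upper bound.} Use blocks of length $T=\lceil400(B+\beta)^2/\beta^2\rceil$ and the statistic $Y=(R-\beta\sum_{t=1}^TD_{t-1})^2$. In the herding market,
\[
Y=(W+y_T-y_0)^2\ge\tilde Y:=W^2-4B|W|,\qquad\E\tilde Y\ge T-4B\sqrt T .
\]
For the random walk take $\tilde Y=Y$. Its conditional mean is
\[
T-2\mu\beta(T-1)+\beta^2T\le T-\beta T/2+2\beta .
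\]
Since $4B\sqrt T+2\beta\le\beta T/5$, the two bounds differ by at least $\beta T/4$. In both cases the conditional second moment of $\tilde Y$ is at most $CT^2$. By Lemma~\ref{lem:blocks}, $C\beta^{-2}\log(1/\delta)$ blocks suffice.

\emph{Lower bound.} The scheme in~\eqref{eq:poly} has $r_t=\zeta_t$, so $Q$ is the random walk. By~\eqref{eq:lr}, $\KL(Q\|P_+)=\E_QV/2\le Cn/\Pi$. The Bretagnolle--Huber inequality~\cite{tsybakov} states that the two errors of any test sum to at least $\frac12e^{-\KL(Q\|P_+)}$, and the claim follows.
\end{proof}

\section{The exact error below the threshold}\label{sec:exact}

Between $\beta$ and the fourth-root threshold, the buffer is asymptotically the best that a slow trader can do.

\begin{theorem}[Exact minimax error]\label{thm:exact}
Let traders be slow. Along any sequence of parameters with
\[
\frac\beta B\to0,\qquad\frac{B^4}\beta\to0,\qquad\frac{n\beta^4}{B^2}\to\tau\in(0,\infty),
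\]
we have $\err_n\to\Phi(-\frac\pi2\sqrt\tau)$. Consequently, under the first two conditions and for fixed $\delta\in(0,\frac12)$,
\[
N(\delta)\sim\frac4{\pi^2}\,\Phi^{-1}(\delta)^2\,\frac{B^2}{\beta^4}.
\]
\end{theorem}

\begin{proof}
Put $a=\beta/B$. The hypotheses imply
\begin{equation}\label{eq:scales}
B\to0,\qquad\beta+B^3=o(a),\qquad na^2\to\infty,\qquad na\beta\sim\sqrt{\tau n}.
\end{equation}
The formula for $N(\delta)$ follows from the limit of $\err_n$, because $\err_n$ is nonincreasing in $n$.

\emph{Lower bound.} Take $v=0$ and the buffer of capacity $B$, for which $\alpha\sim\pi a/2$. By Lemma~\ref{lem:buffer}, $Q(V>\nu)\to0$ for every $\nu>\pi^2\tau/4$. Apply Lemma~\ref{lem:leak}(ii) and let $\nu$ decrease to $\pi^2\tau/4$.

\emph{Upper bound.} Fix a smooth positive probability density $p$ and a smooth function $g\not\equiv0$ on the circle $\mathbb R/4\mathbb Z$. The regulator computes a state on the circle by
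\[
\vartheta_1=0,\qquad\vartheta_{t+1}=\vartheta_t+aD_t+\frac{a^2}2\,\frac{p'}p(\vartheta_t).
\]
For a function $f$, write $f_t=f(\vartheta_t)$, which is $\mathcal F_{t-1}$-measurable. The test reports the sign of
\[
U=\sum_{t=1}^n\Big[g_tr_t+a\,g'_t\,(|r_t|-\mu)\Big].
\]
The first term is the gain of a portfolio holding $g_t$. The second will cancel the effect of rapid inventory changes. We analyze $U$ along an arbitrary sequence of signs $\epsilon$ and slow policies, which gives a bound on the worst case. Implied constants may depend on the fixed functions, and sums run over $1\le t\le n$.

\emph{Step 1: the state has occupation density $p$.} Let $\mathcal Lf=(pf')'/(2p)$. For smooth $f$, Taylor's formula and $D_t^2=1$ give
\begin{equation}\label{eq:taylor}
f_{t+1}-f_t=af'_tD_t+a^2(\mathcal Lf)_t+O(a^3).
\end{equation}
By~\eqref{eq:psi},
\begin{equation}\label{eq:drift}
\E[D_t\mid\mathcal F_{t-1}]=\psi(m_t)=\mu\Delta y_t+O(\beta+B^3).
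\end{equation}
Summation by parts gives $\sum f_t\Delta y_t=O(B+naB)$. Hence, by~\eqref{eq:scales},
\begin{equation}\label{eq:small}
\sum f_tD_t=O_{\Prob}(\sqrt n)+O\big(B+naB+n(\beta+B^3)\big)=o_{\Prob}(na).
\end{equation}
Sum~\eqref{eq:taylor}, divide by $na^2$, and apply~\eqref{eq:small} to $f'$. This shows that $\frac1n\sum(\mathcal Lf)_t\to0$ in probability.

Every smooth $F$ with $\int Fp=0$ equals $\mathcal Lf$ for some smooth $f$ on the circle: integrate $(pf')'=2pF$ twice, choosing the first constant of integration so that $\int f'=0$. By uniform approximation,
\begin{equation}\label{eq:ergodic}
\frac1n\sum F_t\to\int Fp\quad\text{in probability, for every continuous }F.
\end{equation}

\emph{Step 2: expansion of $U$.} Write $\simeq$ for equality up to $o_{\Prob}(na\beta)$, which is the same as $o_{\Prob}(\sqrt n)$. In particular, a martingale whose increments are $O(a)$ in $L^2$ is negligible. We have
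\[
U=\sum g_t\eta_t+\epsilon\beta\sum g_tD_{t-1}+\sum g_t\Delta y_t+a\sum g'_t(|r_t|-\mu).
\]
For the feedback term, \eqref{eq:taylor} and~\eqref{eq:small} give
\[
\beta\sum g_tD_{t-1}\simeq\beta\sum g_{t+1}D_t\simeq\beta\sum g_tD_t+a\beta\sum g'_t\simeq a\beta\sum g'_t .
\]
For the inventory term, sum by parts and use~\eqref{eq:taylor}, \eqref{eq:drift} and the predictability of $y_t$:
\[
\sum g_t\Delta y_t\simeq-\sum y_t(g_{t+1}-g_t)\simeq-a\mu\sum g'_t\,y_t\Delta y_t-a^2\sum y_t(\mathcal Lg)_t .
\]
Apart from a negligible martingale, the discarded terms are $O(B+na^3B+naB(\beta+B^3))=o(na\beta)$.

For the last term, the function $m\mapsto\E|m+\eta_1|$ has value $\mu$ at zero and derivative $\psi$. So $\E[\,|r_t|\mid\mathcal F_{t-1}]=\mu+\frac\mu2(\Delta y_t)^2+O(\beta B+B^4)$, and
\[
a\sum g'_t(|r_t|-\mu)\simeq\frac{a\mu}2\sum g'_t(\Delta y_t)^2 .
\]
The two terms that are quadratic in $y$ add up to $-\frac{a\mu}2\sum g'_t(y_t^2-y_{t-1}^2)$. Another summation by parts bounds this by $O(aB^2+na^2B^2)=o(na\beta)$. Therefore
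\[
U\simeq\sum g_t\eta_t+\epsilon a\beta\sum g'_t-a^2\sum y_t(\mathcal Lg)_t .
\]
Since $a^2|y_t|\le a\beta$, \eqref{eq:ergodic} gives
\[
\frac{\epsilon U}{\sqrt n}\ge\frac\epsilon{\sqrt n}\sum g_t\eta_t+\sqrt\tau\int\big(g'-|\mathcal Lg|\big)p-o_{\Prob}(1).
\]
The first term on the right is a martingale with conditionally Gaussian increments of variance $O(1/n)$. Its total conditional variance tends to $\int pg^2$ by~\eqref{eq:ergodic}, so it converges in law to $N(0,\int pg^2)$. It follows that
\[
\limsup\err_n\le\Phi\big(-\sqrt\tau\,\mathcal S(p,g)\big),\qquad
\mathcal S(p,g)=\frac{\int pg'-\frac12\int|(pg')'|}{\big(\int pg^2\big)^{1/2}} .
\]

\emph{Step 3: choice of $p$ and $g$.} Let $p_0(x)=\cos^2(\pi x/2)$ on $[-1,1]$ and $p_0=0$ on the rest of the circle. This is a $C^1$ probability density. Let $\phi$ be smooth, even, nonincreasing in $|x|$, and compactly supported in $(-1,1)$, with $\phi(0)=1$. Define $g(x)=\int_0^x\phi/p_0$ on $[-1,1]$. This function is constant near each endpoint, so it extends smoothly to the circle.

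Now $p_0g'=\phi$ and $\int|\phi'|=2$. Also $|g(x)|\le\frac2\pi|\tan(\pi x/2)|$ on $(-1,1)$, so $\int p_0g^2\le4/\pi^2$. Hence, when $\int\phi\ge1$,
\[
\mathcal S(p_0,g)\ge\frac\pi2\Big(\int\phi-1\Big).
\]
We can make $\int\phi$ arbitrarily close to $2$. For fixed $g$, the functional $\mathcal S(\cdot,g)$ is continuous at $p_0$ in the $C^1$ norm, and $p_0$ is a $C^1$ limit of smooth positive densities. Thus the supremum of $\mathcal S$ over admissible pairs $(p,g)$ is at least $\pi/2$, which matches the lower bound.
\end{proof}

The fourth power in the hypothesis is the right one. With no order cap, if $B\to0$ and $B^4/\beta\to\infty$, then Theorem~\ref{thm:lower} gives $N(\delta)\beta^4/B^2\to\infty$ for $\delta\le1/10$.

\section{Implications for regulation}\label{sec:regulation}

By~\eqref{eq:main}, the sign of feedback can be read from $O(\Pi\log(1/\delta))$ returns if and only if $\Lambda=O(1)$. Three features of market design enter this condition.

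The first is the position limit on unobserved inventory. Let $\beta/s\to0$, fix $\delta$, and impose no order cap. A slow trader with $B=s(\beta/s)^{1/5}$ moves prices by a vanishing fraction of the noise, yet forces the regulator to wait $\exp(\Theta((s/\beta)^{1/5}))$ periods.

The second is order size. A cap $4\beta\le\Gamma\le\min(B,s)$ removes the exponential factor exactly when $B\Gamma^3=O(\beta s^3)$ for slow traders, or $B\Gamma=O(\beta s)$ for fast ones. Turnover does not itself distinguish herding from arbitrage~\cite{aldridge}, but limiting the net flow of intermediaries can make that distinction learnable.

The third is timing. With $B=s(\beta/s)^{1/3}$ and no cap, identification takes $\Theta((s/\beta)^{10/3})$ periods if orders are committed before the period's news. It takes $\exp(\Theta((s/\beta)^{1/3}))$ periods if they are not.

These are worst-case statements. We do not claim that the concealing policies arise in equilibrium, and their round trips would pay fees. Our tests also rely on Gaussian news and known parameters. The lower bounds hold all the more for a regulator who knows less.

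\section{Conclusion}\label{sec:conclusion}

A bounded inventory cannot hide the sign of feedback forever. A small inventory can only buffer the flow, and the resulting delay is quadratic in its size. A larger one can steer the traders whose flow it absorbs, because they respond to signs while prices respond to quantities. The delay is then exponential, and a long-horizon risk measure matches it up to the constant in the exponent. That constant remains open, as does the sample complexity when the scale of the news is unknown.

\begin{thebibliography}{99}
\small

\bibitem{aldridge} I.~Aldridge. Learning AI agents, market makers, and stress in automated markets. arXiv:2611.01799, 2026.

\bibitem{andersen} T.~G. Andersen, I.~Archakov, G.~Cebiroglu, and N.~Hautsch. Local mispricing and microstructural noise: A parametric perspective. \emph{Journal of Econometrics}, 230, 2022.

\bibitem{bai} C.-Z. Bai, F.~Pasqualetti, and V.~Gupta. Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs. \emph{Automatica}, 82:251--260, 2017.

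\bibitem{bickel} P.~J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Annals of Statistics}, 9:1301--1309, 1981.

\bibitem{brandao} F.~G.~S.~L. Brand\~ao, A.~W. Harrow, J.~R. Lee, and Y.~Peres. Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. \emph{IEEE Transactions on Information Theory}, 66, 2020.

\bibitem{chialvo} D.~R. Chialvo and M.~M. Millonas. Asymmetric unbiased fluctuations are sufficient for the operation of a correlation ratchet. \emph{Physics Letters A}, 209:26--30, 1995.

\bibitem{follmer} H.~F\"ollmer and A.~Schied. \emph{Stochastic Finance: An Introduction in Discrete Time}. De Gruyter, 4th edition, 2016.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

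\bibitem{huber65} P.~J. Huber. A robust version of the probability ratio test. \emph{Annals of Mathematical Statistics}, 36:1753--1758, 1965.

\bibitem{huber74} P.~J. Huber. Fisher information and spline interpolation. \emph{Annals of Statistics}, 2:1029--1033, 1974.

\bibitem{lifshits} M.~Lifshits and E.~Setterqvist. Energy of taut strings accompanying Wiener process. \emph{Stochastic Processes and their Applications}, 125:401--427, 2015. arXiv:1405.1651.

\bibitem{lo} A.~W. Lo and A.~C. MacKinlay. Stock market prices do not follow random walks: Evidence from a simple specification test. \emph{Review of Financial Studies}, 1:41--66, 1988.

\bibitem{reimann} P.~Reimann. Brownian motors: Noisy transport far from equilibrium. \emph{Physics Reports}, 361:57--265, 2002.

\bibitem{roll} R.~Roll. A simple implicit measure of the effective bid-ask spread in an efficient market. \emph{Journal of Finance}, 39:1127--1139, 1984.

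\bibitem{santi} E.~D. Santi, G.~Chen, and D.~G\"und\"uz. A square-root law for covert control of Markov decision processes. arXiv:2612.48345.

\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{zhou} Y.~Zhou, J.~Chen, and R.~Wei. Square-root price impact is necessary for endogenous manipulation cycles in learning-agent markets. arXiv:2607.05141, 2026.

\end{thebibliography}

\end{document}
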